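\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the Regularized Limited Memory\\
Subspace Minimization Conjugate Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method RL\_SMCG of Sun, Liu and Liu switches between subspace minimization conjugate gradient (SMCG) iterations and regularized quasi-Newton (RQN) iterations under a nonmonotone Wolfe line search. Its authors proved that the gradients tend to zero when the objective function is bounded below and has a Lipschitz continuous gradient near the initial level set. In this paper, that theorem is derived from a single lemma. After rescaling, the data that determine a search direction lie in one of finitely many compact sets, and every point of these sets gives a descent direction. A uniform angle condition follows by continuity, and Zoutendijk's argument completes the proof. No eigenvalue estimate, sufficient descent constant or bound on the length of the directions is needed.

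\medskip
\noindent\textbf{Keywords} Limited memory $\cdot$ Subspace minimization conjugate gradient method $\cdot$ Angle condition $\cdot$ Compactness $\cdot$ Global convergence
\end{abstract}

\section{Introduction}\label{sec1}

We are concerned with the unconstrained problem
\begin{equation}\label{prob}
\min_{x\in\mathbb{R}^n} f(x)
\end{equation}
for a continuously differentiable function $f$. For iterates $x_k$ we write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The norm $\|\cdot\|$ is Euclidean.

Conjugate gradient (CG) methods, which originate with Hestenes and Stiefel \cite{HS52}, solve \eqref{prob} by searching along a combination of $g_k$ and $s_{k-1}$. Yuan and Stoer \cite{YS95} chose the combination by minimizing a quadratic model, and this led to the subspace minimization conjugate gradient (SMCG) methods. Dai and Kou \cite{DK16} found an effective choice for the free parameter of the model, Liu and Liu \cite{LL19} extended it to general functions, and Zhao et al.\ \cite{ZLL21} added a regularization term.

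On ill-conditioned problems, successive CG gradients may cease to be orthogonal. Hager and Zhang \cite{HZ13} responded with quasi-Newton steps in the span of the recent directions, and this idea was developed further in \cite{LLD20,LDL22}. Sun, Liu and Liu \cite{SLL23} combined SMCG iterations with regularized quasi-Newton (RQN) iterations of this kind in the algorithm RL\_SMCG. Their main result \cite[Theorem 1]{SLL23} is that $\|g_k\|\to0$, with no convexity assumption.

Their proof, the only one we know of, uses six lemmas. Two of them bound the quasi-Newton matrices and their inverses, starting from eigenvalue recursions. Two more establish
\begin{equation}\label{two}
g_k^Td_k\le-\bar c_1\|g_k\|^2,\qquad \|d_k\|\le\bar c_2\|g_k\|
\end{equation}
for the search directions $d_k$, and the last two concern the line search. The SMCG estimates and part of the line search analysis are taken from Lemmas 4.1, 4.2 and 5.1 of \cite{ZLL21}. Analyses of other safeguarded limited memory methods also estimate the matrices update by update. They use either norm recursions, as in Mannel \cite[Lemma 4.1]{M24}, or the trace and determinant technique of \cite{BN89,LN89}, as in Li \cite[Theorem 6]{Li26}.

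We show that the convergence theorem for RL\_SMCG needs none of these estimates. The proof is simplified in three ways.
\begin{enumerate}
\item The two bounds \eqref{two} are replaced by one angle condition. Angles are unaffected by scaling, so the cubic regularization and the acceleration step need no separate treatment.
\item One compactness argument gives the angle condition for the SMCG and RQN iterations together. For each type of direction, only the sign of $g_k^Td_k$ has to be checked.
\item No lemma is imported. The tools are the Cauchy--Schwarz inequality and the fact that a continuous function on a compact set attains its minimum.
\end{enumerate}
The use of continuity and compactness in place of estimates is an old idea, central to Zangwill's convergence theory \cite{Z69}. There the iterates lie in a compact set. Here the iterates may be unbounded, and compactness is applied to the rescaled data. The passage from the angle condition to convergence is the argument of Wolfe \cite{W69} and Zoutendijk \cite{Z70} (see \cite[Theorem 3.2]{NW99}), applied to averaged function values as in \cite{ZH04,HWC15,SLL23}.

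Section \ref{sec2} recalls the algorithm, Section \ref{sec3} contains the whole proof, and Section \ref{sec4} concludes.

\section{The Regularized Limited Memory Subspace Minimization Conjugate Gradient Algorithm}\label{sec2}

This section restates RL\_SMCG from \cite[Section 2]{SLL23}. The algorithm stops when the gradient is small, so $g_k\ne0$ whenever a direction is computed. We omit the rules for the restarts, the initial trial stepsize and the decision to try an acceleration, because the proof holds however these are chosen.

\subsection{Search Directions of the SMCG Iteration and the RQN Iteration}

\subsubsection{SMCG iteration}

Write $g=g_k$, $s=s_{k-1}$ and $y=y_{k-1}$, and fix $\xi_1,\xi_2>0$ and $0\le\xi_3<1$. At $k=0$ and at a restart, $d_k=-g$. Otherwise there are three cases.

\textbf{(i)} If
\begin{equation}\label{test1}
\xi_1\le\frac{s^Ty}{\|s\|^2}\le\frac{\|y\|^2}{s^Ty}\le\xi_2,
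\end{equation}
then, with $W$ the $n\times2$ matrix whose columns are $g$ and $s$,
\begin{equation}\label{dir1}
d_k=-\theta_k\,W\bar B^{-1}W^Tg,\qquad
\bar B=\begin{pmatrix}\rho&g^Ty\\ g^Ty&s^Ty\end{pmatrix},\qquad
\rho=\frac32\,\frac{\|y\|^2\|g\|^2}{s^Ty}.
\end{equation}
Here $\theta_k=1$ for the quadratic model and $0<\theta_k\le1$ for the cubic regularization model. This is the matrix form of formulas (15) and (17) of \cite{SLL23}.

\textbf{(ii)} If \eqref{test1} fails and
\begin{equation}\label{test2}
|(g^Ty)(g^Ts)|\le\xi_3\,(s^Ty)\|g\|^2,\qquad s^Ty\ge\xi_1\|s\|^2,
\end{equation}
then the Hestenes--Stiefel direction is used. As $s$ is a multiple of $d_{k-1}$, this direction is
\begin{equation}\label{dir2}
d_k=-g+\frac{g^Ty}{s^Ty}\,s.
\end{equation}

\textbf{(iii)} If both tests fail, then $d_k=-g$.

\subsubsection{Regularized quasi-Newton iteration}

Let the columns of $Z\in\mathbb{R}^{n\times m}$ be the current orthonormal basis of the span of the $m$ stored directions, let $g=g_k$, and fix $0<\tilde\eta_0<\tilde\eta_1<1$. The algorithm switches to RQN iterations when $\|Z^Tg\|^2\ge(1-\tilde\eta_0^2)\|g\|^2$, and switches back once $\|Z^Tg\|^2\le(1-\tilde\eta_1^2)\|g\|^2$. Every RQN iteration therefore has
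\begin{equation}\label{test3}
Z^TZ=I,\qquad \|Z^Tg\|^2\ge(1-\tilde\eta_1^2)\|g\|^2.
\end{equation}
Its direction is
\begin{equation}\label{dir3}
d_k=-Z\hat B^{-1}Z^Tg,
\end{equation}
where $\hat B$ is obtained from the $m\times m$ identity matrix by at most $l$ BFGS updates
\begin{equation}\label{bfgs}
B\ \longmapsto\ B^+=B-\frac{B\hat s\hat s^TB}{\hat s^TB\hat s}+\frac{\hat y\hat y^T}{\hat s^T\hat y}.
\end{equation}
Each pair $(\hat s,\hat y)$ comes from an earlier step $s_j$ taken in the subspace. With $Z_j$ the basis at that step, the pair satisfies
\begin{equation}\label{pair}
s_j=Z_j\hat s,\qquad \hat y=Z_j^Ty_j+\mu_j\hat s,\qquad 0\le\mu_j\le\mu_{\max},\qquad \hat s^T\hat y\ge\upsilon\|\hat s\|^2.
\end{equation}
The integer $l$ and the positive numbers $\mu_{\max}$ and $\upsilon$ are fixed. The last inequality is a cautious test in the manner of Li and Fukushima \cite{LF01}. The matrix is reset to the identity when this test fails, and in any case after $l$ updates.

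\subsection{Acceleration and the Generalized Nonmonotone Wolfe Line Search}

The reference values start from $C_0=f_0$, $C_1=\min\{f_0,f_1+1\}$ and $Q_1=2$, and continue by
\begin{equation}\label{avg}
Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}},\qquad \eta_k\in[0,1],\quad k\ge1.
\end{equation}
Given a descent direction $d_k$, the line search returns a step $s_k$, a positive multiple of $d_k$, such that
\begin{align}
f_{k+1}&\le C_k+Q_{k+1}\delta_k\,g_k^Ts_k,\label{w1}\\
g_{k+1}^Ts_k&\ge\sigma\,g_k^Ts_k,\label{w2}
\end{align}
where $\delta_k\ge\delta_{\min}>0$ and $0<\sigma<1$. For $k\ge1$, \eqref{avg} shows that \eqref{w1} is the same as
\begin{equation}\label{w1c}
C_{k+1}\le C_k+\delta_k\,g_k^Ts_k.
\end{equation}
Both forms appear in \cite{SLL23}. At $k=0$ either one gives $f_1<f_0$, which is all we use about the first step.

The acceleration procedure may multiply the step by a further positive factor, but the result is kept only if it also passes the line search conditions. So the step finally taken, accelerated or not, is a positive multiple of $d_k$ that satisfies \eqref{w1} and \eqref{w2}.

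\begin{remark}
We read the RQN iteration as it is read in the proofs of Lemmas 1 and 2 of \cite{SLL23}. The switching tests refer to the gradient from which the next direction is computed, the updates use steps lying in the subspace, and at most $l$ updates separate $\hat B$ from the identity.
\end{remark}

\begin{remark}
The range of $\xi_3$ is printed in \cite{SLL23} as $[0,1]$. The proof there also requires $\xi_3<1$, since its descent constant is at most $1-\xi_3$, and the endpoint must indeed be excluded. Take $\xi_3=1$ and $f(x)=\frac a2\|x\|^2$ with $a>\max\{\xi_1,\xi_2\}$, and suppose that the first step misses the minimizer. Then $g_1$ is parallel to $s_0$ and $y_0=as_0$. Thus \eqref{test1} fails, \eqref{test2} holds, and the SMCG iteration returns $d_1=0$ at a nonstationary point.
\end{remark}

\section{Convergence Analysis}\label{sec3}

Let $\mathcal L=\{x\in\mathbb{R}^n: f(x)\le f(x_0)\}$, and let $\mathcal N$ be an open set containing $\mathcal L$. The hypotheses are those of \cite{SLL23}. Neither set has to be bounded or convex.

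\begin{assumption}\label{ass}
(i) $f$ is continuously differentiable on $\mathcal N$ and bounded below on $\mathcal L$.
(ii) For some $L>0$, $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathcal N$.
\end{assumption}

We first show that the angle between $d_k$ and $-g_k$ stays away from a right angle.

\begin{lemma}\label{lem}
Under Assumption \ref{ass} there is a constant $c>0$, independent of $k$, with the following property. If $x_0,\dots,x_k\in\mathcal L$ and $s_0,\dots,s_{k-1}\ne0$, then
\begin{equation}\label{angle}
-g_k^Td_k\ge c\,\|g_k\|\,\|d_k\|>0.
\end{equation}
\end{lemma}

\begin{proof}
For $d_k=-g_k$ any $c\le1$ will do. It remains to treat the directions $d=d_k$ given by \eqref{dir1}, \eqref{dir2} and \eqref{dir3}. Since \eqref{angle} does not depend on the length of $d$, we may take $\theta_k=1$.

\emph{Rescaling.} Multiplying $g$ by a positive number multiplies $d$ by that number. Multiplying both vectors of a pair $(s,y)$ or $(\hat s,\hat y)$ by a positive number leaves $d$ unchanged. (In \eqref{dir1}, these operations replace $W$ and $\bar B$ by $WD$ and $D\bar BD$ with $D$ diagonal, which preserves $W\bar B^{-1}W^T$.) The tests are unaffected as well. Moreover, $\|y\|\le L\|s\|$ by Assumption \ref{ass}, and likewise $\|\hat y\|\le(L+\mu_{\max})\|\hat s\|$ by \eqref{pair}. So we may assume that $\|g\|=1$ and that each pair used lies in the compact set
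\[
K=\bigl\{(u,v):\ \|u\|=1,\ \ \|v\|\le L+\mu_{\max},\ \ u^Tv\ge\min\{\xi_1,\upsilon\}\bigr\},
\]
where $u,v\in\mathbb{R}^n$ for an SMCG pair and $u,v\in\mathbb{R}^m$ for an RQN pair.

\emph{Descent.} For each formula we name a compact set containing its data, and check that $d$ is defined and $g^Td<0$ at \emph{every} point of that set.

(a) For \eqref{dir1}, take all $(g,s,y)$ with $\|g\|=1$ and $(s,y)\in K$. The matrix $\bar B$ is positive definite, because $s^Ty>0$ and $\det\bar B=\frac32\|y\|^2-(g^Ty)^2>0$. The first entry of $W^Tg$ is $1$, so $g^Td=-(W^Tg)^T\bar B^{-1}(W^Tg)<0$.

(b) For \eqref{dir2}, take the points of the set in (a) that satisfy \eqref{test2}. There $g^Td\le-1+\xi_3<0$.

(c) For \eqref{dir3} with $r$ updates, $0\le r\le l$, take all $(g,Z)$ satisfying $\|g\|=1$ and \eqref{test3}, together with any $r$ pairs in $K$. Each update \eqref{bfgs} preserves positive definiteness, for the classical reason: for $z\ne0$,
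\[
z^TB^+z=\Bigl(z^TBz-\frac{(z^TB\hat s)^2}{\hat s^TB\hat s}\Bigr)+\frac{(z^T\hat y)^2}{\hat s^T\hat y}>0,
\]
since both terms are nonnegative, and the first vanishes only for $z$ parallel to $\hat s$, when the second is positive. So $\hat B$ is positive definite. As $Z^Tg\ne0$, we get $g^Td=-(Z^Tg)^T\hat B^{-1}(Z^Tg)<0$.

\emph{Compactness.} On each of these $l+3$ compact sets, $d$ is a rational function of the data whose denominators do not vanish. Hence $-g^Td/\|d\|$ is continuous and positive there, and so has a positive lower bound. The sets do not depend on $k$, so the least of these bounds and $1$ serves as $c$.
\end{proof}

We can now prove the theorem of Sun, Liu and Liu \cite[Theorem 1]{SLL23}.

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, every infinite sequence $\{x_k\}$ produced by RL\_SMCG satisfies $\sum_k\|g_k\|^2<\infty$. In particular,
\[
\lim_{k\to\infty}\|g_k\|=0.
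\]
\end{theorem}

\begin{proof}
We show by induction that, for all $k\ge1$,
\begin{equation}\label{ind}
s_{k-1}\ne0\qquad\text{and}\qquad f_k\le C_k\le f_0.
\end{equation}
For $k=1$ this follows from $f_1<f_0$ and the definition of $C_1$. If it holds up to $k$, then Lemma \ref{lem} applies. Since $s_k$ is a positive multiple of $d_k$,
\begin{equation}\label{angles}
-g_k^Ts_k\ge c\,\|g_k\|\,\|s_k\|>0.
\end{equation}
Thus $s_k\ne0$, and $C_{k+1}<C_k$ by \eqref{w1c}. Because $C_{k+1}$ is a convex combination of $C_k$ and $f_{k+1}$, this forces $f_{k+1}\le C_{k+1}$, and the induction is complete.

All iterates therefore lie in $\mathcal L$. For $k\ge1$, \eqref{angles}, \eqref{w2} and the Lipschitz condition give
\[
(1-\sigma)\,c\,\|g_k\|\,\|s_k\|\le-(1-\sigma)\,g_k^Ts_k\le y_k^Ts_k\le L\|s_k\|^2,
\]
so that $\|s_k\|\ge(1-\sigma)c\|g_k\|/L$. By \eqref{w1c} and \eqref{angles},
\[
C_k-C_{k+1}\ge\delta_{\min}\,c\,\|g_k\|\,\|s_k\|\ge\frac{\delta_{\min}(1-\sigma)c^2}{L}\,\|g_k\|^2.
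\]
By \eqref{ind}, the left-hand sides add up to at most $f_0-\inf_{\mathcal L}f$, which is finite.
\end{proof}

\begin{remark}
The argument gives no formula for $c$, and the theorem does not ask for one. The intermediate bounds \eqref{two} can still be recovered. With the truncation $\theta_k\ge\frac12$ prescribed in \cite{ZLL21}, they follow by minimizing $-g^Td$ and maximizing $\|d\|$ over the same compact sets. Theorem \ref{thm} holds without that truncation.
\end{remark}

\section{Conclusions}\label{sec4}

We have proved the global convergence of RL\_SMCG under its original assumptions from one angle condition. The safeguards of the method are closed, scale-invariant conditions that imply descent, and each direction depends on a bounded number of pairs. With a Lipschitz continuous gradient, these facts make the angle condition uniform, so the quasi-Newton matrices and the SMCG coefficients never have to be estimated.

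\end{document}
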